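\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\re}{{\mathbb{R}}}
\newcommand{\ex}{{\mathbb{E}}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cB}{{\mathcal{B}}}

\begin{document}

\title{A duality for the natural derivative on $[0,n]$ and Poincar\'{e} inequalities beyond the binomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Hillion, Johnson and Yu found the Poincar\'{e} constant of the binomial law for a mixture $\nabla_n$ of left and right differences. We study this constant for any measure $\mu$ of full support on $\{0,\ldots,n\}$, and show that it is unchanged when $\mu$ is replaced by the dual measure proportional to $\binom{n}{k}^2/\mu(k)$. It equals the larger of the ordinary Poincar\'{e} constants of these two measures, up to a factor controlled by the second differences of $\log(\mu(k)/\binom{n}{k})$. As a result, too much log-concavity destroys the inequality. For sums of $n$ independent Bernoulli variables with parameters in $[p,1-p]$, the worst constant is asymptotic to $np(1-p)/(8p(1-p)-1)$ if $p(1-p)>1/8$, and is exponentially large if $p(1-p)<1/8$.
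\end{abstract}

\section{Introduction and main results}

On the real line, making a probability measure more log-concave only helps in proving a Poincar\'{e} inequality, and the same is true on the integers for one-sided differences. We will see that the situation is different for the derivative
\begin{equation} \label{eq:nabla}
\nabla_n f(k) = \frac{k}{n}\bigl(f(k)-f(k-1)\bigr) + \frac{n-k}{n}\bigl(f(k+1)-f(k)\bigr), \qquad 0 \leq k \leq n,
\end{equation}
of Hillion, Johnson and Yu \cite{hjy}. They showed that the binomial law $b_{n,t}$ has Poincar\'{e} constant $nt(1-t)$ for $\nabla_n$. Unusually, there are two independent extremal functions: one is linear, and the other changes sign at every step. We ask what this second extremal function is measuring, and what becomes of it when the law is not binomial. The answer is that it measures the spectral gap of a second probability measure.

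Throughout, $n \geq 2$ and $\mu$ is a strictly positive probability mass function on $\{0,\ldots,n\}$.

\begin{defi} \label{def:constants}
The dual of $\mu$ is the probability mass function $\mu^\dagger(k) \propto \binom{n}{k}^2/\mu(k)$. Put
$$\nu(k) = \frac{n-k+1}{n}\,\mu(k-1) + \frac{k}{n}\,\mu(k), \qquad 1 \leq k \leq n,$$
and let $R(\mu)$ and $C(\mu)$ be the least constants such that, for every $f$,
$$\Var_\mu(f) \leq R(\mu) \sum_{k=0}^n \mu(k) \bigl(\nabla_n f(k)\bigr)^2, \qquad
\Var_\mu(f) \leq C(\mu) \sum_{k=1}^n \nu(k) \bigl(f(k)-f(k-1)\bigr)^2.$$
\end{defi}

Up to a shift, $\nu$ is Yu's hypergeometric thinning of $\mu$ \cite{yu}. We call $C(\mu)$ the ordinary Poincar\'{e} constant. It is the inverse spectral gap of a birth and death chain, so Miclo's Hardy inequalities \cite{miclo} give it explicitly up to a universal factor. Such methods do not apply directly to $R(\mu)$, since the two terms in (\ref{eq:nabla}) can cancel.

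To compare $\mu$ with the binomial laws, we write for $1 \leq k \leq n-1$
$$L_k(\mu) = \log \frac{\mu(k)^2}{\mu(k-1)\mu(k+1)}, \qquad
B_k = L_k(b_{n,t}) = \log \frac{(k+1)(n-k+1)}{k(n-k)},$$
and set $\eta = \max_k |L_k(\mu)-B_k|$. Thus $\mu$ is ultra log-concave of order $n$ when $L_k(\mu) \geq B_k$ for all $k$, and $L_k(\mu^\dagger) = 2B_k - L_k(\mu)$. For $1 \leq k \leq n$ we also write
$$t_k = \frac{k\mu(k)}{n\nu(k)}, \qquad \tau = \max_k t_k(1-t_k) \leq \frac14 .$$
For $\mu = b_{n,t}$ we have $\eta=0$ and $t_k=t$. Our first result reduces $R$ to two ordinary constants.

\begin{thm} \label{thm:main}
Let $K = \max\{C(\mu), C(\mu^\dagger)\}$. Then
\begin{enumerate}
\item $R(\mu) = R(\mu^\dagger)$.
\item $K \leq R(\mu) \leq 2(1+e^{\eta/2})\,K$.
\item If $\eta \leq 1$, then
\begin{equation} \label{eq:sharp}
R(\mu) \leq \frac{n-1}{n+1}\,K + \frac{2n}{n+1}\,\tau + 650\,\eta K.
\end{equation}
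\end{enumerate}
\end{thm}

In particular $R(\mu)/K \to 1$ whenever $\eta \to 0$ and $K \to \infty$. The order $e^{\eta/2}$ in Part 2 cannot be improved, while the constant $650$ has not been optimised. For the binomial law, $b_{n,t}^\dagger = b_{n,1-t}$, and Klaassen's inequality \cite{klaassen} says that $K = nt(1-t)$. Hence (\ref{eq:sharp}) contains the inequality of \cite{hjy}, with its exact constant.

Secondly, duality turns an upper bound on $L_k(\mu)$ into a lower bound on $L_k(\mu^\dagger)$. This leads to a criterion of Bakry--\'{E}mery type in which the curvature is pinched from both sides.

\begin{thm} \label{thm:pinch}
Suppose that $0<\kappa \leq 1$ and that $\kappa B_k \leq L_k(\mu) \leq (2-\kappa)B_k$ for $1 \leq k \leq n-1$. Then
$$R(\mu) \leq \min\{6,\, 1+650\eta\}\, \frac{n+2}{4\kappa}.$$
\end{thm}

The upper limit $2B_k$ is critical. It is attained by the hypergeometric law $\binom{n}{k}^2/\binom{2n}{n}$, whose variance is of order $n$, but whose dual is uniform, so that $R \geq n(n+2)/12$. The factor $1/(4\kappa)$ is also asymptotically optimal, as the Curie--Weiss model will show in Section \ref{sec:pinch}.

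Thirdly, we consider sums of independent Bernoulli variables. These are a natural test, since they solve the transport equation for $\nabla_n$ when all their parameters move at the same speed \cite[Example 1.4]{hj}. They undergo a transition when the parameters are allowed outside the interval $[\sin^2(\pi/8), \cos^2(\pi/8)]$, which is roughly $[0.146, 0.854]$.

\begin{thm} \label{thm:bernoulli}
Fix $0<p \leq 1/2$ and $q=1-p$. Let $\cB_n(p)$ be the set of laws of sums of $n$ independent Bernoulli variables with parameters in $[p,q]$, and let $R_n(p) = \sup\{R(\mu) : \mu \in \cB_n(p)\}$. As $n \to \infty$:
\begin{enumerate}
\item If $pq>1/8$, then $\displaystyle \frac{R_n(p)}{n} \to \frac{pq}{8pq-1}$.
\item If $pq=1/8$, then $R_n(p)/n \to \infty$.
\item If $pq<1/8$, then $\displaystyle \liminf \frac{\log R_n(p)}{n} \geq \frac12 \log \frac{1}{16pq(1-4pq)} > 0$.
\end{enumerate}
\end{thm}

For the one-sided difference $f(k+1)-f(k)$ there is no such transition. Daly and Johnson \cite{dj} bound the corresponding constant by the mean for every ultra log-concave law, including all Bernoulli sums, and Chen and Wang \cite{cw} prove Poincar\'{e} inequalities for multivariate ultra log-concave laws. Johnson \cite{johnsonbe} obtains the bound $1/c$ for laws of full support on the non-negative integers which are $c$-log-concave, meaning that $\mu(k)/\mu(k+1)-\mu(k-1)/\mu(k) \geq c$.

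For $\nabla_n$, the only earlier Poincar\'{e} inequality we know of is the binomial one. The closest earlier question is in \cite[Remark 5.7]{johnsonsurvey}, where Johnson asks for a counterpart for $\nabla_n$ of the bound $1/c$. Laws in $\cB_n(p)$ are $c$-log-concave with $1/c \leq nq/p$ \cite[Example 5.2]{johnsonbe}, so Theorem \ref{thm:bernoulli} rules out any bound polynomial in $n$ and $1/c$. Theorem \ref{thm:pinch} provides a substitute. The underlying effect, in which a centred difference has a second, oscillating family of slow modes, is familiar in lattice field theory as fermion doubling \cite{nn}.

Section \ref{sec:dual} factorises $\nabla_n$ in a way which treats $\mu$ and $\mu^\dagger$ alike, and gives the first two parts of Theorem \ref{thm:main}. The third part is proved in Section \ref{sec:sharp}. Sections \ref{sec:pinch} and \ref{sec:bernoulli} contain the proofs of Theorems \ref{thm:pinch} and \ref{thm:bernoulli}.

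\section{The dual measure} \label{sec:dual}

Write $\alpha_k = k/n$, $\bar\alpha_k = 1-k/n$, $s_k = 1-t_k$ and $w_k = \sqrt{t_ks_k}$, with the conventions $t_0=t_1$ and $t_{n+1}=t_n$. For $1 \leq k \leq n$ we have
\begin{equation} \label{eq:basic}
t_k\nu(k) = \alpha_k\mu(k), \qquad s_k\nu(k) = \bar\alpha_{k-1}\mu(k-1), \qquad \alpha_k+\bar\alpha_{k-1} = \frac{n+1}{n}.
\end{equation}
Hence $t_k/s_k = h(k)/h(k-1)$, where $h(k) = \mu(k)/\binom{n}{k}$. This has two consequences. Passing from $\mu$ to $\mu^\dagger$ exchanges $t_k$ and $s_k$, and consecutive values of $\log(t_k/s_k)$ differ by at most $\eta$.

\begin{defi}
For $x,y \in \re^n$ and $0 \leq k \leq n$, taking coordinates $0$ and $n+1$ to be zero, put
$$x_k^- = \sqrt{\alpha_ks_k}\,x_k, \quad x_k^+ = \sqrt{\bar\alpha_kt_{k+1}}\,x_{k+1}, \quad
y_k^- = \sqrt{\alpha_kt_k}\,y_k, \quad y_k^+ = \sqrt{\bar\alpha_ks_{k+1}}\,y_{k+1}.$$
Define linear maps $X,Y : \re^n \to \re^{n+1}$ by
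$$(Xx)_k = x_k^- - x_k^+, \qquad (Yy)_k = y_k^- + y_k^+,$$
and let $W$ be the diagonal matrix with entries $w_1,\ldots,w_n$.
\end{defi}

Norms and scalar products will be Euclidean. Both $X$ and $Y$ are injective, since their first $n$ rows form a triangular matrix with non-zero diagonal. By Cauchy--Schwarz, $(Yy)_k^2 \leq t_ky_k^2+s_{k+1}y_{k+1}^2$, and similarly for $X$, so that
\begin{equation} \label{eq:contract}
\|Xx\| \leq \|x\|, \qquad \|Yy\| \leq \|y\|.
\end{equation}

\begin{prop} \label{prop:var}
With maxima taken over non-zero $x,y \in \re^n$,
$$R(\mu) = \max \frac{\langle Wx,y \rangle^2}{\|Xx\|^2\|Yy\|^2} = R(\mu^\dagger), \qquad
C(\mu) = \max \frac{\|Wx\|^2}{\|Xx\|^2}, \qquad
C(\mu^\dagger) = \max \frac{\|Wy\|^2}{\|Yy\|^2}.$$
\end{prop}

\begin{proof}
Given $f$, put $y_k = \sqrt{\nu(k)}\,(f(k)-f(k-1))$. Every $y \in \re^n$ arises in this way, and (\ref{eq:basic}) gives
\begin{equation} \label{eq:factor}
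Yy = \sqrt{\mu}\,\nabla_nf, \qquad X^T(\sqrt{\mu}\,f) = Wy.
\end{equation}
The kernel of $X^T$ is therefore spanned by $\sqrt\mu$, and the range of $X$ is the orthogonal complement of $\sqrt\mu$. The variance of $f$ is the squared length of the projection of $\sqrt\mu\,f$ onto this complement, so
$$\Var_\mu(f) = \max_x \frac{\langle \sqrt\mu\,f, Xx \rangle^2}{\|Xx\|^2} = \max_x \frac{\langle Wx,y \rangle^2}{\|Xx\|^2}.$$
The two sums in Definition \ref{def:constants} are $\|Yy\|^2$ and $\|y\|^2$, which gives the formulas for $R(\mu)$ and $C(\mu)$.

Let $X^\dagger, Y^\dagger$ be the maps built from $\mu^\dagger$, and let $(Sx)_k = (-1)^kx_k$. Exchanging $t_k$ and $s_k$ leaves $W$ unchanged, and shows that $\|X^\dagger x\| = \|YSx\|$ and $\|Y^\dagger y\| = \|XSy\|$. Since $\langle Wx,y \rangle = \langle WSy,Sx \rangle$, the formulas for $\mu^\dagger$ follow.
\end{proof}

We will use the tridiagonal matrices $G = X^TX$ and $H = Y^TY$, which satisfy
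\begin{equation} \label{eq:entries}
G_{kk}+H_{kk} = \frac{n+1}{n}, \qquad
G_{k,k+1} = -\sqrt{\alpha_k\bar\alpha_ks_kt_{k+1}}, \qquad
H_{k,k+1} = \sqrt{\alpha_k\bar\alpha_kt_ks_{k+1}}.
\end{equation}
These explain the repeated eigenvalues $r(n+1-r)/(n^2t(1-t))$ found in \cite{hjy}. In the binomial case $G+H = \frac{n+1}{n}I$, and the two factors $r/n$ and $(n+1-r)/n$ are the eigenvalues of $G$ and $H$. The linear extremal function comes from the bottom of the spectrum of $G$, and the oscillating one from the bottom of the spectrum of $H$. In general $G$ and $H$ do not commute, and we use the following estimate instead.

\begin{prop} \label{prop:bilinear}
Let $M = (1+e^{\eta/2})/2$. For all $x,y \in \re^n$,
$$|\langle Wx,y \rangle| \leq \sqrt{M}\,\bigl( \|Xx\|\,\|Wy\| + \|Wx\|\,\|Yy\| \bigr).$$
\end{prop}

\begin{proof}
Two probabilities whose log-odds differ by at most $\eta$ are within $\tanh(\eta/4) = 1-1/M$ of each other. For $0 \leq k \leq n$, the number $\theta_k = \min(t_k,t_{k+1})/(1-|t_{k+1}-t_k|)$ therefore lies in $[0,1]$ and satisfies
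\begin{equation} \label{eq:theta}
\theta_k \leq M\min(t_k,t_{k+1}), \qquad 1-\theta_k \leq M\min(s_k,s_{k+1}).
\end{equation}
Put $\tilde x_k = \theta_kx_k^- + (1-\theta_k)x_k^+$ and $\tilde y_k = (1-\theta_k)y_k^- - \theta_ky_k^+$. On expanding, the cross terms cancel and we find
$$(Xx)_k\,\tilde y_k + \tilde x_k\,(Yy)_k = x_k^-y_k^- + x_k^+y_k^+ = \alpha_kw_kx_ky_k + \bar\alpha_kw_{k+1}x_{k+1}y_{k+1}.$$
Summing over $k$ and using (\ref{eq:basic}) gives
\begin{equation} \label{eq:split}
\langle Xx,\tilde y \rangle + \langle \tilde x,Yy \rangle = \frac{n+1}{n}\langle Wx,y \rangle.
\end{equation}
By convexity and (\ref{eq:theta}),
$$\tilde x_k^2 \leq \theta_k(x_k^-)^2 + (1-\theta_k)(x_k^+)^2 \leq M\bigl( \alpha_kw_k^2x_k^2 + \bar\alpha_kw_{k+1}^2x_{k+1}^2 \bigr).$$
Hence $\|\tilde x\|^2 \leq M\frac{n+1}{n}\|Wx\|^2$, and in the same way $\|\tilde y\|^2 \leq M\frac{n+1}{n}\|Wy\|^2$. It remains to apply Cauchy--Schwarz in (\ref{eq:split}).
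\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}, Parts 1 and 2}]
Part 1 is contained in Proposition \ref{prop:var}, which together with (\ref{eq:contract}) also gives $K \leq R(\mu)$. Propositions \ref{prop:var} and \ref{prop:bilinear} give
$$R(\mu) \leq M\Bigl( \sqrt{C(\mu)}+\sqrt{C(\mu^\dagger)} \Bigr)^2 \leq 4MK. \qedhere$$
\end{proof}

To see that the dependence on $\eta$ is needed, take $n=4$ and $\mu \propto (1,\varepsilon,1,\varepsilon,1)$ with $\varepsilon \to 0$. The weights $\nu$ of both $\mu$ and $\mu^\dagger$ stay bounded below, so $K$ stays bounded. If $f$ is the indicator of $\{2\}$, then $\nabla_4f$ vanishes at $0$, $2$ and $4$. Thus $R(\mu)$ is at least of order $1/\varepsilon$, which is the order of $e^{\eta/2}$.

\section{Proof of the refined upper bound} \label{sec:sharp}

Even when $\eta=0$, the argument above loses a factor of four, because it adds the contributions of $\mu$ and $\mu^\dagger$. We remove this loss by working with an extremal pair $(x,y)$. The main device, borrowed from the usual proof of the Kantorovich inequality, is that a symmetric matrix with $0 \leq Z \leq I$ satisfies $Z(I-Z) \geq 0$.

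\begin{proof}[{\bf Proof of Theorem \ref{thm:main}, Part 3}]
Write $R=R(\mu)$, and choose $x,y$ maximising $\langle Wx,y \rangle$ subject to $\|Xx\| = \|Yy\| = 1$. The maximum is $\sqrt R$, so Lagrange multipliers give
\begin{equation} \label{eq:lagrange}
Gx = R^{-1/2}\,Wy, \qquad Hy = R^{-1/2}\,Wx.
\end{equation}
By Proposition \ref{prop:var} and (\ref{eq:contract}), both $G$ and $H$ lie between $W^2/K$ and $I$ as quadratic forms. In particular $\|Wx\|, \|Wy\| \leq \sqrt K$. Adding the diagonal entries of $G$ and $H$ also shows that $w_k^2/K \leq (n+1)/(2n) \leq 3/4$. We can therefore define
$$d_k = \frac{1}{1-w_k^2/K} \geq 1, \qquad \psi_k = \frac{1+w_k^2/K}{1-w_k^2/K} \leq 7,$$
and the corresponding diagonal matrices $D$ and $\Psi$. Put
$$N = \sum_{k=1}^n d_kw_k^2(x_k^2+y_k^2), \qquad P = \sum_{k=1}^n \psi_kw_kx_ky_k.$$
Since $\eta \leq 1$, Proposition \ref{prop:bilinear} gives
\begin{equation} \label{eq:Nlower}
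R \leq 2M\bigl(\|Wx\|^2+\|Wy\|^2\bigr) \leq 3N.
\end{equation}

{\bf Step 1: a lower bound on $P$.}
The matrix $Z = D^{1/2}(G-W^2/K)D^{1/2}$ is positive semidefinite, and so is $I-Z = D^{1/2}(I-G)D^{1/2}$. Hence $Z(I-Z) \geq 0$, and by (\ref{eq:lagrange})
$$0 \leq \bigl\langle (G-W^2/K)x,\, D(I-G)x \bigr\rangle
= \frac{P}{\sqrt R} - \sum_{k=1}^n d_kw_k^2\Bigl( \frac{x_k^2}{K}+\frac{y_k^2}{R} \Bigr).$$
Adding the corresponding inequality for $H$ and $y$, we obtain
\begin{equation} \label{eq:Plower}
\Bigl( \frac1K+\frac1R \Bigr) N \leq \frac{2P}{\sqrt R}.
\end{equation}

{\bf Step 2: an upper bound on $P$.}
By (\ref{eq:lagrange}) and the bound $\psi_k \leq (1+\tau/K)d_k$,
\begin{equation} \label{eq:Pupper}
\bigl\langle x, (G\Psi W+\Psi WH)y \bigr\rangle = \frac{1}{\sqrt R}\sum_{k=1}^n \psi_kw_k^2(x_k^2+y_k^2) \leq \Bigl(1+\frac{\tau}{K}\Bigr)\frac{N}{\sqrt R}.
\end{equation}
By (\ref{eq:entries}), the left hand side equals $\frac{n+1}{n}P+E$, where the off-diagonal entries contribute
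$$E = \sum_{k=1}^{n-1} \Bigl[ (\psi_kt_k-\psi_{k+1}t_{k+1})\,x_k^-y_k^+ + (\psi_{k+1}s_{k+1}-\psi_ks_k)\,x_k^+y_k^- \Bigr].$$
We split this as $E = E_2-E_1$, with
\begin{align*}
E_1 &= \sum_{k=1}^{n-1} \psi_k(t_{k+1}-t_k)\bigl( x_k^-y_k^+ + x_k^+y_k^- \bigr), \\
E_2 &= \sum_{k=1}^{n-1} (\psi_{k+1}-\psi_k)\bigl( s_{k+1}x_k^+y_k^- - t_{k+1}x_k^-y_k^+ \bigr).
\end{align*}

As a function of its log-odds, $t$ has derivative $t(1-t)$, and $\log(t(1-t))$ is $1$-Lipschitz. Since $\eta \leq 1$, it follows that
\begin{equation} \label{eq:lip}
|w_{k+1}^2-w_k^2| \leq |t_{k+1}-t_k| \leq e\eta \min(w_k^2,w_{k+1}^2).
\end{equation}
For $E_1$ we use the identity $x_k^-y_k^+ + x_k^+y_k^- = x_k^-(Yy)_k - y_k^-(Xx)_k$. As $|x_k^-| \leq |x_k|$, $|y_k^-| \leq |y_k|$ and $w_k \leq 1/2$, we get
$$|E_1| \leq \frac{7e\eta}{2}\bigl( \|Wx\|\,\|Yy\| + \|Wy\|\,\|Xx\| \bigr) \leq 7e\eta\sqrt K.$$
For $E_2$, the function $(1+z)/(1-z)$ is $32$-Lipschitz on $[0,3/4]$, so (\ref{eq:lip}) gives $|\psi_{k+1}-\psi_k| \leq 32e\eta\,w_kw_{k+1}/K$. Moreover $\sqrt{\alpha_k\bar\alpha_k} \leq 1/2$, so
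$$\bigl| s_{k+1}x_k^+y_k^- - t_{k+1}x_k^-y_k^+ \bigr| \leq \frac{w_{k+1}}{2}\bigl( |x_{k+1}y_k|+|x_ky_{k+1}| \bigr),$$
and here $w_{k+1} \leq \sqrt K$. Therefore $|E_2| \leq 32e\eta\,\|Wx\|\,\|Wy\|/\sqrt K \leq 32e\eta\sqrt K$. Altogether, since $K \leq R$,
$$|E| \leq 39e\eta\sqrt R.$$

{\bf Step 3: conclusion.}
Combining this with (\ref{eq:Plower}) and (\ref{eq:Pupper}),
$$\Bigl( \frac1K+\frac1R \Bigr) N \leq \frac{2n}{n+1}\Bigl(1+\frac{\tau}{K}\Bigr)\frac{N}{R} + 78e\eta.$$
We multiply by $KR/N$ and use (\ref{eq:Nlower}) to obtain $R+K \leq \frac{2n}{n+1}(K+\tau)+234e\eta K$. This implies (\ref{eq:sharp}), because $234e<650$.
\end{proof}

\section{Pinched log-concavity} \label{sec:pinch}

We first bound the ordinary constant, using the test function method for birth and death chains of Chen \cite{chen}.

\begin{prop} \label{prop:ordinary}
If $0<\kappa \leq 1$ and $L_k(\mu) \geq \kappa B_k$ for $1 \leq k \leq n-1$, then $C(\mu) \leq (n+2)/(4\kappa)$.
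\end{prop}

\begin{proof}
By Proposition \ref{prop:var}, $1/C(\mu)$ is the least eigenvalue of $W^{-1}GW^{-1}$. This symmetric matrix has non-positive off-diagonal entries, so the eigenvalue has a non-negative eigenvector. Pairing that eigenvector with $Wx$ shows that, for any $x$ with positive coordinates,
$$\frac{1}{C(\mu)} \geq \min_k \frac{(Gx)_k}{w_k^2x_k}.$$
We take $x_k = \sqrt{\mu(k-1)\mu(k)}/(w_k\sqrt{\nu(k)})$. Put $z_k = \sqrt{\mu(k-1)/\mu(k)}$, with $z_0 = 0$ and $z_{n+1} = \infty$. By (\ref{eq:basic}), $Xx = \sqrt\mu\,\rho$, where $\rho(k) = z_k-1/z_{k+1}$. Writing $j = n+1-k$, Equation (\ref{eq:factor}) then gives
$$\frac{(Gx)_k}{w_k^2x_k} = \frac{jz_k+k/z_k}{n}\,\bigl( \rho(k)-\rho(k-1) \bigr).$$
With the conventions $L_0=L_n=B_0=B_n=\infty$, we have
$$\rho(k)-\rho(k-1) = z_k\bigl(1-e^{-L_{k-1}/2}\bigr) + z_k^{-1}\bigl(1-e^{-L_k/2}\bigr),$$
and concavity shows that for $0 \leq i \leq n$,
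$$1-e^{-L_i/2} \geq 1-e^{-\kappa B_i/2} \geq \frac{\kappa}{2}\bigl(1-e^{-B_i}\bigr) = \frac{\kappa(n+1)}{2(i+1)(n-i+1)}.$$
Hence, by Cauchy--Schwarz and then convexity,
\begin{align*}
\frac{(Gx)_k}{w_k^2x_k}
&\geq \frac{\kappa(n+1)}{2n}\Bigl( \frac{k}{z_k}+jz_k \Bigr)\Bigl( \frac{z_k}{k(j+1)}+\frac{1}{z_kj(k+1)} \Bigr) \\
&\geq \frac{\kappa(n+1)}{2n}\Bigl( \frac{1}{\sqrt{j+1}}+\frac{1}{\sqrt{k+1}} \Bigr)^2
\geq \frac{4\kappa(n+1)}{n(n+3)} \geq \frac{4\kappa}{n+2}. \qedhere
\end{align*}
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:pinch}}]
Proposition \ref{prop:ordinary} applies to both $\mu$ and $\mu^\dagger$, so $K \leq (n+2)/(4\kappa)$. Since $\eta \leq \max_k B_k \leq \log 4$, Part 2 of Theorem \ref{thm:main} gives $R(\mu) \leq 6K$. If $1+650\eta<6$, then Part 3 applies as well, and gives the other bound because $n\tau \leq (n+2)/(4\kappa)$.
\end{proof}

In the other direction we need two simple estimates. We call $\mu$ symmetric if $\mu(k) = \mu(n-k)$ for all $k$, in which case $\mu^\dagger$ is also symmetric.

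\begin{prop} \label{prop:lower}
For each $n$, let $\mu_n$ be a positive symmetric mass function on $\{0,\ldots,n\}$.
\begin{enumerate}
\item If $nL_k(\mu_n) \to a \in (0,\infty)$ whenever $k = n/2+O(\sqrt n)$, then $\liminf R(\mu_n)/n \geq 1/a$.
\item If $\pi_n$ is the mass given by $\mu_n$ to $\{k : |k-n/2| \leq 1\}$, then $R(\mu_n) \geq (1-\pi_n)/(4\pi_n)$.
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Part 1:} The choice $f(k)=k$ shows that $R(\mu_n)$ is at least the mean of $(k-n/2)^2$. This mean can only decrease if we condition on $|k-n/2| \leq A\sqrt n$. Uniformly on that set, symmetry and two summations give
$$\log \frac{\mu_n(k)}{\mu_n(\lfloor n/2 \rfloor)} = -\frac{a(k-n/2)^2}{2n}+o(1).$$
So $\liminf R(\mu_n)/n$ is at least the variance of the law $N(0,1/a)$ conditioned on $[-A,A]$, and we let $A \to \infty$.

{\bf Part 2:} The function $f(k) = {\rm sign}(k-n/2)$ has variance at least $1-\pi_n$. Its derivative $\nabla_nf$ is bounded by $2$ and vanishes when $|k-n/2|>1$.
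\end{proof}

As an example, fix $\beta \in \re$ and consider the Curie--Weiss law
$$\mu_{n,\beta}(k) \propto \binom{n}{k}\exp\Bigl( \frac{\beta(2k-n)^2}{2n} \Bigr).$$
Its dual is $\mu_{n,-\beta}$, so the ferromagnet and the antiferromagnet have exactly the same constant $R$. Here $L_k = B_k-4\beta/n$ and $B_k \geq 2\log(1+2/n)$. If $|\beta|<1$, Theorem \ref{thm:pinch} applies for large $n$ with $\kappa = 1-|\beta|-o(1)$, and Proposition \ref{prop:lower} applies to $\mu_{n,|\beta|}$ with $a = 4(1-|\beta|)$. Hence
$$R(\mu_{n,\beta}) \sim \frac{n}{4(1-|\beta|)}.$$
If $|\beta|>1$, Stirling's formula shows that $\pi_n$ is exponentially small for $\mu_{n,|\beta|}$, so $R(\mu_{n,\beta})$ is exponentially large. This includes the range $\beta<-1$, where $\mu_{n,\beta}$ is ultra log-concave of order $n$.

\section{The transition for Bernoulli sums} \label{sec:bernoulli}

Let $\mu \in \cB_n(p)$ be the law of $\xi_1+\cdots+\xi_n$, where the $\xi_i$ are independent Bernoulli variables with odds $r_i \in [1/r,r]$, and $r = q/p$. For $z>0$, the tilted law proportional to $z^j\mu(j)$ is the Bernoulli sum with odds $zr_i$. For $1 \leq k \leq n-1$, let $v_k$ be the variance of the tilted law whose mean is $k$, and put $m_k = k(n-k)/n$. The following estimates use only classical tools. We recall Newton's inequalities, which say that $e_j/\binom{n}{j}$ is log-concave in $j$ when $e_j$ is the $j$th elementary symmetric function of $n$ positive numbers.

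\begin{prop} \label{prop:curv}
For $\mu \in \cB_n(p)$ and $1 \leq k \leq n-1$:
\begin{enumerate}
\item If $n \geq 2r^2$, then $0 \leq L_k(\mu)-B_k \leq 2r^2/n$.
\item $v_k \geq 4pq\,m_k$.
\item $v_kL_k(\mu) \to 1$ as $v_k \to \infty$, uniformly in $n$, $k$ and $\mu$.
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Part 1:} Since $\mu(j) \propto e_j = e_j(r_1,\ldots,r_n)$, the lower bound is Newton's inequality. For the upper bound, condition on $\sum_i \xi_i = k$, and put $U = \sum_i r_i(1-\xi_i)$ and $V = \sum_i \xi_i/r_i$. By adding, removing or exchanging one element of the set $\{i : \xi_i=1\}$, we find
$$\ex U = \frac{(k+1)e_{k+1}}{e_k}, \qquad \ex V = \frac{(n-k+1)e_{k-1}}{e_k}, \qquad \ex(UV) = k(n-k).$$
Thus $\Cov(U,V) = k(n-k)\bigl(1-e^{-(L_k(\mu)-B_k)}\bigr)$. Under the conditioning any two of the $\xi_i$ are negatively correlated, because this amounts to $e_{k-2}e_k \leq e_{k-1}^2$ for the other $n-2$ odds. So $\Var(U)$ and $\Var(V)$ are at most $r^2\sum_i \Var(\xi_i)$, which is at most $r^2m_k$ by concavity. By Cauchy--Schwarz, $1-e^{-(L_k(\mu)-B_k)} \leq r^2/n$, and the bound follows since $-\log(1-u) \leq 2u$ on $[0,1/2]$.

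{\bf Part 2:} Let $p_1,\ldots,p_n$ be the tilted parameters. They have average $\alpha = k/n$, and lie in an interval $[a,b]$ whose endpoints have odds $z/r$ and $zr$. Hence
$$m_k-v_k = \sum_i (p_i-\alpha)^2 \leq n(b-\alpha)(\alpha-a).$$
Writing $u = \alpha/(1-\alpha)$ and using the arithmetic-geometric mean inequality twice,
$$\frac{(b-\alpha)(\alpha-a)}{\alpha(1-\alpha)} = \frac{z(r+1/r)-(u+z^2/u)}{z(r+1/r)+(1+z^2)} \leq \frac{r+1/r-2}{r+1/r+2} = 1-4pq.$$

{\bf Part 3:} Tilting does not change $L_k$, so we may work with a Bernoulli sum $\mu$ of mean $k$ and variance $v=v_k$. Let $\chi(\theta) = \sum_j \mu(j)e^{i\theta(j-k)}$. Fourier inversion gives $\mu(k) = \frac{1}{2\pi}\int_{-\pi}^{\pi}\chi(\theta)\,d\theta$ and
$$\mu(k)^2-\mu(k-1)\mu(k+1) = \frac{1}{4\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi} \chi(\theta)\chi(\theta')\bigl(1-\cos(\theta-\theta')\bigr)\,d\theta\,d\theta'.$$
On $[-\pi,\pi]$ we have
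$$|\chi(\theta)| = \prod_i \bigl(1-4p_i(1-p_i)\sin^2(\theta/2)\bigr)^{1/2} \leq e^{-2v\theta^2/\pi^2}.$$
Along any sequence with $v \to \infty$, the central limit theorem for bounded summands gives $\chi(\theta/\sqrt v) \to e^{-\theta^2/2}$. By dominated convergence, $\mu(k)^2 \sim 1/(2\pi v)$ and $\mu(k)^2-\mu(k-1)\mu(k+1) \sim 1/(2\pi v^2)$. So $1-e^{-L_k(\mu)} \sim 1/v$. The sequence was arbitrary, which gives the uniformity.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:bernoulli}}]
For the lower bounds we use the symmetric law $\sigma_n \in \cB_n(p)$ which has $\lfloor n/2 \rfloor$ parameters equal to $p$, as many equal to $q$, and one equal to $1/2$ if $n$ is odd.

{\bf Part 1:} Put $\kappa = 2-1/(4pq) \in (0,1]$, so that $1/(4\kappa) = pq/(8pq-1)$. Note that $B_k = \log\bigl(1+\frac{n+1}{nm_k}\bigr)$. If $m_k \leq \sqrt n$, then $B_k \geq \log(1+n^{-1/2})$, and Part 1 of Proposition \ref{prop:curv} gives $L_k(\mu) = (1+o(1))B_k$. If $m_k>\sqrt n$, then $B_k \sim 1/m_k$, and Parts 2 and 3 give $L_k(\mu) \leq (1+o(1))B_k/(4pq)$. Therefore, uniformly in $k$ and $\mu \in \cB_n(p)$,
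$$B_k \leq L_k(\mu) \leq (2-\kappa+o(1))B_k, \qquad \eta = O(1/n).$$
Theorem \ref{thm:pinch} now shows that $\limsup R_n(p)/n \leq 1/(4\kappa)$.

The mean of the tilt of $\sigma_n$, divided by $n$, converges to $\frac12\bigl(\frac{pz}{q+pz}+\frac{qz}{p+qz}\bigr)$, which is strictly increasing in $z$. So $k/n \to 1/2$ forces $z \to 1$ and $v_k/n \to pq$. For such $k$, Part 3 of Proposition \ref{prop:curv} gives
$$nL_k(\sigma_n^\dagger) = 2nB_k-nL_k(\sigma_n) \to 8-\frac{1}{pq} = 4\kappa.$$
Since $R(\sigma_n) = R(\sigma_n^\dagger)$, Proposition \ref{prop:lower} gives $\liminf R_n(p)/n \geq 1/(4\kappa)$.

{\bf Part 2:} For $p<p' \leq 1/2$ we have $\cB_n(p') \subset \cB_n(p)$. Apply Part 1 to $p'$, and let $p'$ decrease to $p$.

{\bf Part 3:} Let $F$ be the generating function of $\sigma_n$. For any $z>0$ we have $\sigma_n(k) \leq F(z)z^{-k}$, so by Cauchy--Schwarz
\begin{equation} \label{eq:partition}
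\sum_{k=0}^n \frac{\binom{n}{k}^2}{\sigma_n(k)} \geq \frac{1}{F(z)}\sum_{k=0}^n \binom{n}{k}^2z^k \geq \frac{(1+\sqrt z)^{2n}}{(n+1)F(z)}.
\end{equation}
As $pq<1/8$, the number $u = (1-4pq)/(2pq)$ exceeds $2$, and we can choose $z$ with $\sqrt z+1/\sqrt z = u$. Then
$$\frac{(1+\sqrt z)^4}{(q+pz)(p+qz)} = \frac{(u+2)^2}{pqu^2+1-4pq} = \frac{1}{pq(1-4pq)}.$$
The right hand side of (\ref{eq:partition}) is therefore at least $c_p\,n^{-1}\bigl(pq(1-4pq)\bigr)^{-n/2}$, where $c_p>0$ depends only on $p$.

The law $\sigma_n$ is symmetric and log-concave, with $L_k(\sigma_n) = O(1/n)$ near its mode. So for large $n$ and $|k-n/2| \leq 1$ we have $\sigma_n(k) \geq 1/(2n+2)$, and hence $\binom{n}{k}^2/\sigma_n(k) \leq (2n+2)4^n$. The mass which $\sigma_n^\dagger$ gives to these points is thus
$$O\Bigl( n^2\bigl(16pq(1-4pq)\bigr)^{n/2} \Bigr),$$
where $16pq(1-4pq) = 1-(1-8pq)^2<1$. Part 2 of Proposition \ref{prop:lower} and the identity $R(\sigma_n) = R(\sigma_n^\dagger)$ complete the proof.
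\end{proof}

\begin{thebibliography}{99}

\bibitem{chen} M.-F. Chen. Estimation of spectral gap for Markov chains. {\em Acta Math. Sinica (N.S.)}, 12:337--360, 1996.

\bibitem{cw} Z. Chen and S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.

\bibitem{dj} F. Daly and O. Johnson. Bounds on the Poincar\'{e} constant under negative dependence. {\em Statist. Probab. Lett.}, 83:511--518, 2013.

\bibitem{hj} E. Hillion and O. Johnson. Discrete versions of the transport equation and the Shepp--Olkin conjecture. {\em Ann. Probab.}, 44:276--306, 2016.

\bibitem{hjy} E. Hillion, O. Johnson and Y. Yu. A natural derivative on $[0,n]$ and a binomial Poincar\'{e} inequality. {\em ESAIM Probab. Stat.}, 18:703--712, 2014.

\bibitem{johnsonbe} O. Johnson. A discrete log-Sobolev inequality under a Bakry--\'{E}mery type condition. {\em Ann. Inst. H. Poincar\'{e} Probab. Statist.}, 53:1952--1970, 2017. arXiv:1507.06268.

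\bibitem{johnsonsurvey} O. Johnson. Entropy and thinning of discrete random variables. In {\em Convexity and Concentration}, Springer, 2017. arXiv:1510.05390.

\bibitem{klaassen} C. Klaassen. On an inequality of Chernoff. {\em Ann. Probab.}, 13:966--974, 1985.

\bibitem{miclo} L. Miclo. An example of application of discrete Hardy's inequalities. {\em Markov Process. Related Fields}, 5:319--330, 1999.

\bibitem{nn} H. B. Nielsen and M. Ninomiya. Absence of neutrinos on a lattice, I. {\em Nuclear Phys. B}, 185:20--40, 1981.

\bibitem{yu} Y. Yu. On the maximum entropy properties of the binomial distribution. {\em IEEE Trans. Inform. Theory}, 54:3351--3353, 2008.

\end{thebibliography}

\end{document}
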